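\documentclass[11pt,reqno]{amsart}

\usepackage{amssymb,amsmath,amsfonts}
\usepackage[width=150mm,height=220mm,centering]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\CC}{\mathbb C}
\newcommand{\V}{\mathcal V}
\newcommand{\HH}{\mathcal H}
\newcommand{\rmd}{\mathrm d}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[STFT Phase Retrieval with Redundancy Close to Two]
{Multi-window STFT Phase Retrieval of Nonvanishing Signals with Redundancy Close to Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how many window functions are needed for STFT phase retrieval on a product lattice $\Lambda=\Lambda_1\times\Lambda_2\subset\R^d\times\R^d$. For square integrable signals which are nonzero almost everywhere, we show that the least number lies between $2\vol\Lambda$ and $2\vol\Lambda+14$ in every dimension. Hence the critical redundancy for these signals is $2$. The lower bound holds for arbitrary square integrable windows. The upper bound is obtained with explicit continuous compactly supported windows adapted to the lattice, and it covers locally square integrable signals. Redundancy close to $2$ also suffices under a quantitative nonseparability condition. For signals with $q$ channels which satisfy a linear independence condition, and whose spectrograms are measured only in sum, the least number of windows for recovery up to a unitary matrix lies between $2\vol\Lambda$ and $2\vol\Lambda+10q+4$. The results concern uniqueness and not stability.
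\end{abstract}

\maketitle

\section{Introduction}

Many measuring devices register intensities but no phases. The task of reconstructing a signal from such data is called phase retrieval. Since multiplication by a constant in $\mathbb T:=\{z\in\CC:|z|=1\}$ does not change the data, one asks for the signal up to a global phase. In ptychography and in audio processing, the data are magnitudes of the short-time Fourier transform (STFT)
\[
\V_\phi f(t,\omega):=\int_{\R^d}f(x)\overline{\phi(x-t)}e^{-2\pi i x\cdot\omega}\,\rmd x,
\qquad (t,\omega)\in\R^d\times\R^d .
\]
Given window functions $\phi_1,\dots,\phi_r$ and a lattice $\Lambda\subset\R^{2d}$, we consider the measurements
\begin{equation}\label{eq:data}
\{|\V_{\phi_j}f(\lambda)|:\ 1\le j\le r,\ \lambda\in\Lambda\}.
\end{equation}
Their cost is described by the \emph{redundancy} $r/\vol\Lambda$, where $\vol\Lambda$ is the measure of a fundamental domain. A Gabor orthonormal basis has redundancy $1$.

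For $d=1$, Grohs and Liehr \cite{GL} proved that one window never determines all signals in $L^2(\R)$ from lattice samples. Grohs, Liehr and Rathmair \cite{GLR} found four windows which do so at redundancy $16$. Sun and Zhou \cite{SZ} lowered this number to $8$ and showed that it is optimal for those windows on rectangular lattices. Chen, Lu, Sun and Zhao \cite{CLSZ} studied windows supported in $[-B,B]$. They proved that two such windows and the lattice $a\Z\times(4B)^{-1}\Z$, $0<a\le B$, determine every $f\in L^p(\R)$, $1\le p<\infty$, which vanishes on no interval of length $2B-a$. They call such signals nonseparable. The redundancy is again at least $8$, and the condition $a\le B$ is sharp for their windows. Reconstruction algorithms are given in \cite{CLSZ2}. In the related setting of masked Fourier transforms, almost all compactly supported signals can be recovered at about four times the Nyquist rate \cite{PYB}, and up to a conjugation at about three times that rate \cite{LLW}.

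These results raise the question of how low the redundancy can be when the windows may be chosen freely. Counting real equations and real unknowns suggests the value $2$, which is the oversampling criterion of Miao, Sayre and Chapman \cite{MSC}. In $\CC^n$ this count is correct for generic vectors \cite{BCE}, but it is too optimistic for uniform guarantees. To determine all vectors one needs $4n-O(\log n)$ magnitudes \cite{HMW}. Even in the presence of a known reference, $3n$ magnitudes are needed to determine $n$ arbitrary complex numbers \cite{GSWX}.

We show that for signals on $\R^d$, the value $2$ is nevertheless the exact threshold for a uniform guarantee over the following classes.

\begin{definition}\label{def:1}
We call a function $f$ on $\R^d$ nonvanishing if $f(x)\ne0$ for almost all $x$.

Let $0<\delta\le\ell$. We call $f$ $(\ell,\delta)$-nonseparable if every cube of side $\ell$ contains a cube of side $\delta$ on which $f\neq0$ almost everywhere. Here all cubes are parallel to the axes.
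\end{definition}

Nonvanishing signals model specimens without opaque regions, and they are a standard class in discrete STFT phase retrieval \cite{ESMBC}. The second class is larger. It is a quantitative form of the nonseparability in \cite{CLSZ}, and it allows $f$ to vanish on most of $\R^d$.

By a \emph{product lattice} we mean $\Lambda=\Lambda_1\times\Lambda_2$, where $\Lambda_1,\Lambda_2$ are lattices of full rank in $\R^d$. Our main result gives the least number of windows on every such lattice up to an absolute additive constant.

\begin{theorem}\label{thm:main}
Let $d\ge1$ and let $\Lambda\subset\R^{2d}$ be a product lattice.
\begin{enumerate}
\item There exist $r=2\lfloor\vol\Lambda\rfloor+14$ continuous compactly supported windows such that every nonvanishing $f\in L^2_{loc}(\R^d)$ is determined by (\ref{eq:data}) up to a global phase, among all functions in $L^2_{loc}(\R^d)$.
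\item If $r<2\vol\Lambda$, then for any $\phi_1,\dots,\phi_r\in L^2(\R^d)$ there exist nonvanishing $f,g\in L^2(\R^d)$ which have the same measurements (\ref{eq:data}) and do not agree up to a global phase.
\end{enumerate}
\end{theorem}

Letting $\vol\Lambda\to\infty$, we see that the infimum of the admissible redundancies on product lattices equals $2$ in every dimension. The same value is valid for the second class.

\begin{theorem}\label{thm:nonsep}
Let $d\ge 1$, $0<\delta\le\ell$ and $\varepsilon>0$. Then there exist a lattice $\Lambda=a\Z^d\times b\Z^d$ and $r<(2+\varepsilon)\vol\Lambda$ continuous compactly supported windows such that every $(\ell,\delta)$-nonseparable $f\in L^2_{loc}(\R^d)$ is determined by (\ref{eq:data}) up to a global phase, among all functions in $L^2_{loc}(\R^d)$.
\end{theorem}

Theorem~\ref{thm:main} is the case $q=1$ of a result on signals $f=(f_1,\dots,f_q)$ for which only the sums $\sum_l|\V_{\phi_j}f_l|^2$ are measured, as happens for incoherent mixtures \cite{TM}. Under a linear independence condition on $f$, we show that $2\lfloor\vol\Lambda\rfloor+10q+4$ windows determine $f$ up to a unitary matrix, while fewer than $2\vol\Lambda$ windows do not (Theorems~\ref{thm:suff} and \ref{thm:nec}). Thus the critical redundancy is $2$ for every $q$, although a count of unknowns would give $2q$.

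The proofs do not use entire functions. Our windows are lacunary series, arranged so that a signed sum of their correlations vanishes at lag zero, while at a sequence of small lags it is dominated by a prescribed quadratic term. The device of producing prescribed quadratic terms by ever faster oscillations goes back to Nash \cite{Nash}. We combine it with polarization \cite{ABFM}, with recovery relative to a nonzero reference coordinate \cite{FSC}, and with an irrational shift, which plays a role similar to that of the additional sampling line in \cite{CLSZ}. For arbitrary signals, the lower bound $2$ is what the complement property suggests \cite{BCE,CCD}. The difficulty in Theorem~\ref{thm:main}(2) is to make the counterexamples nonvanishing. For this we use random phases and a dimension count, which adapts the von Neumann dimension argument of Gabor analysis \cite{DLL} by means of the mass transport principle \cite{BLPS}.

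Our theorems do not contain those of \cite{CLSZ,GLR,SZ}, which use fewer windows and admit signals that we exclude. Our windows are rough, and their number grows as the redundancy approaches $2$. We prove no stability estimate, and we do not determine the critical redundancy for the whole space $L^2(\R^d)$.

Section 2 fixes the notation and contains a covering lemma for lattices. In Section 3 we construct the windows and prove a uniqueness theorem for a single window position. Section 4 deals with lattice samples. There we prove the sufficient conditions first and the necessary condition afterwards.

\section{Preliminaries}

\subsection{Some notations}
Let $q\ge1$. A signal is a function on $\R^d$ whose values are row vectors in $\CC^q$. Windows are scalar, and the STFT acts on each component. For a vector or matrix $X$, we write $|X|$ for the Euclidean norm and $X^*$ for the conjugate transpose. Thus $|\V_\phi f|^2=\sum_l|\V_\phi f_l|^2$. The relation $f\sim g$ means that $g=fU$ a.e. for a constant unitary $q\times q$ matrix $U$. For $q=1$ this is equality up to a global phase. Translations and modulations are denoted by $T_tf=f(\cdot-t)$ and $M_\omega f(x)=e^{2\pi i\omega\cdot x}f(x)$.

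Given a product lattice $\Lambda_1\times\Lambda_2$, we fix a nonzero vector $\mu$ in the dual lattice of $\Lambda_2$.

\begin{definition}
We call a signal $f$ nondegenerate on a set $R\subset\R^d$ if the vectors
\[
f(x),\ f(x+\mu),\ \dots,\ f(x+(q-1)\mu)
\]
are linearly independent for almost all $x\in R$. If $R=\R^d$, we call $f$ nondegenerate.
\end{definition}

For $q=1$, nondegenerate means nonvanishing.

Write $\Lambda_2=A\Z^d$, and set $\tilde f(x)=f(A^{-T}x)$ and $\tilde\phi(x)=\phi(A^{-T}x)$. Then
\[
\V_\phi f(t,An)=|\det A|^{-1}\V_{\tilde\phi}\tilde f(A^Tt,n).
\]
This substitution preserves the volume of the lattice. Therefore, except in Section~\ref{sec:nonsep}, we assume that
\[
\Lambda=\Gamma\times\Z^d,\qquad v:=\vol\Lambda=\vol\Gamma,\qquad \mu\in\Z^d\setminus\{0\}.
\]
Periodic means $\Z^d$-periodic. We put $Q=[0,1)^d$, and $\hat F(n)=\int_QF(x)e^{-2\pi in\cdot x}\rmd x$ for periodic $F$.

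\subsection{Cells and periodization}
A \emph{cell} is a bounded set $D\subset\R^d$ whose boundary has measure zero and whose translates by $\Z^d$ are pairwise disjoint. It is \emph{full} if these translates cover $\R^d$.

Let $D_1,\dots,D_L$ be cells, not necessarily disjoint. The \emph{periodization} of a signal $f\in L^2_{loc}$ with respect to these cells is the periodic $L\times q$ matrix function $F$ whose $l$-th row is
\[
\sum_{n\in\Z^d}(f1_{D_l})(x+n).
\]
It is square integrable on $Q$, and its $l$-th row equals $f$ on $D_l$. To a continuous periodic row vector function $a=(a^{(1)},\dots,a^{(L)})$ we associate the window $\phi=\sum_l\overline{a^{(l)}}\,1_{D_l}$. Then
\begin{equation}\label{eq:coef}
\V_\phi f(0,n)=\widehat{aF}(n),\qquad n\in\Z^d.
\end{equation}

\subsection{A covering lemma}
The next lemma is a variant of the tiling results of Han and Wang \cite{HW}; for bounded tiles see \cite{GKS}. We prove the form that we need.

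\begin{lemma}\label{lem:cover}
Let $M>v$ be an integer. Then there exist cells $D_1,\dots,D_M$ such that $(D_1\cup\dots\cup D_M)+\Gamma=\R^d$.
\end{lemma}

\begin{proof}
Let $\Gamma'=M\Z\times\Z^{d-1}$. It suffices to find a finite union $\Omega$ of bounded convex sets such that $\Omega+\Gamma=\R^d$ and the translates of $\Omega$ by $\Gamma'$ are pairwise disjoint. Indeed, the sets $D_l=\{x\in\Omega:\lfloor x_1\rfloor\equiv l \bmod M\}$ are then cells.

The closure $G$ of $\Gamma+\Gamma'$ is a closed subgroup which spans $\R^d$. Hence $G=V\oplus\Delta$, where $V$ is a linear subspace and $\Delta$ is a lattice in $V^\perp$. Let $Y\subset V^\perp$ be a half-open fundamental parallelepiped of $\Delta$. Every point of $\R^d$ is uniquely the sum of a point of $G$ and a point of $Y$. Equip $G$ with the product $m_G$ of Lebesgue measure on $V$ and counting measure on $\Delta$.

Let $W$ and $W'$ be the intersections of $G$ with half-open fundamental parallelepipeds of $\Gamma$ and $\Gamma'$, respectively. Then $W+Y$ and $W'+Y$ are fundamental domains of $\Gamma$ and $\Gamma'$. Since $v<M$, we get $m_G(W)<m_G(W')$. Both sets are finite unions of bounded convex subsets of cosets of $V$, so they are Jordan measurable in $G$. Consequently, there exist $\kappa>1$, a small cube $C\subset V$ centered at $0$, and points $w_i,w_i'\in G$, $1\le i\le N$, such that the sets $w_i+C$ cover $W$, while the sets $w_i'+\kappa C$ are pairwise disjoint subsets of $W'$. (If $V=\{0\}$, take $C=\{0\}$.)

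Since $\Gamma+\Gamma'$ is dense in $G$, there exist $\gamma_i\in\Gamma$ and $\gamma_i'\in\Gamma'$ with
\[
w_i+\gamma_i+\gamma_i'+C\subset w_i'+\kappa C .
\]
Set $\Omega=\bigcup_i(w_i+\gamma_i+C+Y)$. Then $\Omega+\Gamma\supset W+Y+\Gamma=\R^d$. Moreover, translating the $i$-th piece of $\Omega$ by $\gamma_i'$ gives pairwise disjoint subsets of the fundamental domain $W'+Y$. Hence the translates of $\Omega$ by $\Gamma'$ are pairwise disjoint.
\end{proof}

\section{Phase retrieval from local samples}

In this section we use only the samples on $\{0\}\times\Z^d$. We begin with the periodic functions from which the windows are built.

Fix $L\ge1$. Let $\zeta=e^{2\pi i/3}$, and let $\mathbf e_1,\dots,\mathbf e_L$ be the standard row vectors in $\CC^L$. Consider the countable family of functions
\begin{equation}\label{eq:p}
p(x)=\tfrac12\big(e^{-2\pi i m\cdot x}\mathbf e_l+\zeta^s\mathbf e_{l'}\big),
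\qquad m\in\Z^d,\quad 1\le l,l'\le L,\quad s\in\{0,1,2\}.
\end{equation}
They satisfy $|p|\le1$. Arrange them in a sequence $\{p_k\}_{k\ge1}$ in which each of them occurs infinitely often. By inserting additional constant members, we may assume that $p_k$ has Lipschitz constant at most $k$. Put
\[
\varepsilon_k=2^{-3^k},\qquad t_k=(\varepsilon_k^3/2,0,\dots,0)\in\R^d,\qquad
h_k(x)=\varepsilon_k\exp(2\pi i\varepsilon_k^{-3}x_1)\,p_k(x),
\]
and
\begin{equation}\label{eq:ES}
E=\sum_{k\ge1}h_k,\qquad S=\sum_{1\le j<k}h_j^*h_k+\frac12\sum_{k\ge1}h_k^*h_k .
\end{equation}
The series converge absolutely and uniformly. So $E$ and $S$ are continuous periodic functions of sizes $1\times L$ and $L\times L$, respectively.

Let $a_1,\dots,a_L$ be the rows of $(I+S)/\sqrt2$, let $a_{L+1},\dots,a_{2L}$ be the rows of $(I-S)/\sqrt2$, and let $a_{2L+1}=E$. Set $\sigma_j=1$ for $j\le L$ and $\sigma_j=-1$ for $j>L$. Then
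\begin{equation}\label{eq:K}
K(y,x):=\sum_{j=1}^{2L+1}\sigma_j\,a_j(y)^*a_j(x)=S(x)+S(y)^*-E(y)^*E(x).
\end{equation}
This kernel vanishes for $y=x$. Its behaviour near the diagonal is the key to our results.

\begin{lemma}\label{lem:kernel}
There is a constant $C$ such that for all $k\ge1$ and $x\in\R^d$,
\[
\big|K(x+t_k,x)-2\varepsilon_k^2\,p_k(x)^*p_k(x)\big|\le C\varepsilon_k^{7/3}.
\]
\end{lemma}

\begin{proof}
Let $E_k$ and $S_k$ be the parts of the sums (\ref{eq:ES}) in which all indices are at most $k$, with $E_0=0$ and $S_0=0$. We have
\begin{equation}\label{eq:rec}
S_k=S_{k-1}+E_{k-1}^*h_k+\tfrac12h_k^*h_k,\qquad S_k+S_k^*=E_k^*E_k .
\end{equation}
Let $y=x+t_k$. We write $X\approx X'$ if $|X-X'|\le C\varepsilon_k^{7/3}$ with an absolute constant $C$. Three estimates are needed.

First, since $\sum_j\varepsilon_j<1$ and $\sum_{j>k}\varepsilon_j\le2\varepsilon_k^3$, we have $E\approx E_k$ and $S\approx S_k$ everywhere.

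Second, $h_j$ has Lipschitz constant at most $\varepsilon_j(2\pi\varepsilon_j^{-3}+j)\le7\varepsilon_j^{-2}$, and $\sum_{j<k}\varepsilon_j^{-2}\le2\varepsilon_k^{-2/3}$. Hence $E_{k-1}$ and $S_{k-1}$ have Lipschitz constants at most $C\varepsilon_k^{-2/3}$. Since $|t_k|\le\varepsilon_k^3$, it follows that $E_{k-1}(y)\approx E_{k-1}(x)$ and $S_{k-1}(y)\approx S_{k-1}(x)$.

Third, the shift by $t_k$ changes the sign of the exponential factor in $h_k$. Hence $|h_k(y)+h_k(x)|\le k\varepsilon_k^4$, and so $h_k(y)\approx-h_k(x)$.

Denote $E'=E_{k-1}(x)$, $S'=S_{k-1}(x)$ and $h=h_k(x)$. These estimates and (\ref{eq:rec}) give
\begin{align*}
E(x)&\approx E'+h, & S(x)&\approx S'+E'^*h+\tfrac12h^*h,\\
E(y)&\approx E'-h, & S(y)&\approx S'-E'^*h+\tfrac12h^*h .
\end{align*}
Substituting into (\ref{eq:K}) and using $S'+S'^*=E'^*E'$, we obtain
\begin{align*}
K(y,x)&\approx\big(E'^*E'+E'^*h-h^*E'+h^*h\big)-\big(E'^*E'+E'^*h-h^*E'-h^*h\big)\\
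&=2h^*h=2\varepsilon_k^2\,p_k(x)^*p_k(x).\qedhere
\end{align*}
\end{proof}

As a consequence, a single scalar sequence determines a whole matrix-valued function.

\begin{lemma}\label{lem:inv}
Let $F,G$ be periodic $L\times q$ matrix functions which are square integrable on $Q$. Then the sequence
\[
\gamma(n)=\sum_{j=1}^{2L+1}\sigma_j\,\widehat{a_jF}(n)\,\widehat{a_jG}(n)^*,\qquad n\in\Z^d,
\]
determines $F(x)G(x)^*$ for almost all $x$. More precisely, for every $p$ in (\ref{eq:p}),
\begin{equation}\label{eq:inv}
\int_Q pFG^*p^*\,\rmd x=\lim_{\substack{k\to\infty\\ p_k=p}}\ \frac1{2\varepsilon_k^2}\sum_{n\in\Z^d}\gamma(n)e^{-2\pi in\cdot t_k}.
\end{equation}
\end{lemma}

\begin{proof}
By Parseval's identity, for every $t\in\R^d$,
\begin{align*}
\sum_{n}\gamma(n)e^{-2\pi in\cdot t}
&=\sum_j\sigma_j\int_Q(a_jF)(x)\,(a_jG)(x+t)^*\,\rmd x\\
&=\int_Q\tr\big(G(x+t)^*K(x+t,x)F(x)\big)\,\rmd x .
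\end{align*}
Take $t=t_k$ with $p_k=p$ and divide by $2\varepsilon_k^2$. By Lemma~\ref{lem:kernel}, the result differs from $\int_Q\tr(G^*p^*pF)\,\rmd x=\int_QpFG^*p^*\,\rmd x$ by at most
\[
C\varepsilon_k^{1/3}\|F\|_2\|G\|_2+\|F\|_2\,\|G(\cdot+t_k)-G\|_2 ,
\]
where the norms are taken over $Q$. This tends to $0$, which proves (\ref{eq:inv}).

Now fix $m,l,l'$ in (\ref{eq:p}), multiply the left side of (\ref{eq:inv}) by $\zeta^s$ and sum over $s=0,1,2$. The sum equals
\[
\frac34\int_Qe^{-2\pi im\cdot x}(FG^*)_{l,l'}(x)\,\rmd x .
\]
Hence $\gamma$ determines all Fourier coefficients of the integrable function $FG^*$.
\end{proof}

We can now prove the local uniqueness theorem.

\begin{theorem}\label{thm:local}
Let $D_1,\dots,D_L$ be cells and $\Omega=D_1\cup\dots\cup D_L$. Let $R_1,\dots,R_N$ be full cells such that all the sets $R_\nu+m\mu$, $1\le\nu\le N$, $0\le m<q$, occur among the $D_l$. Then there exist
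\[
r=2L+1+3(2q+1)N
\]
continuous windows $\phi_1,\dots,\phi_r$, vanishing outside $\Omega$, with the following property. If $f,g\in L^2_{loc}(\R^d;\CC^q)$, $f$ is nondegenerate on at least one $R_\nu$, and
\[
|\V_{\phi_j}f(0,n)|=|\V_{\phi_j}g(0,n)|,\qquad 1\le j\le r,\ n\in\Z^d,
\]
then $g=fU$ a.e. on $\Omega$ for a constant unitary matrix $U$.
\end{theorem}

\begin{proof}
We first construct bounded windows and make them continuous at the end.

(i) Take the $2L+1$ windows associated with $a_1,\dots,a_{2L+1}$ and the cells $D_1,\dots,D_L$. Let $F$ and $G$ be the periodizations of $f$ and $g$. By (\ref{eq:coef}), $|\widehat{a_jF}(n)|=|\widehat{a_jG}(n)|$ for all $j,n$. Applying Lemma~\ref{lem:inv} to the pairs $(F,F)$ and $(G,G)$, we get
\begin{equation}\label{eq:gram}
FF^*=GG^*,\quad\text{a.e.}
\end{equation}

(ii) Choose $\xi\in\R^d$ such that $1,\xi_1,\dots,\xi_d$ are linearly independent over $\mathbb Q$. Let $b_1,\dots,b_{2q+1}$ be the row vector functions $a_j$ constructed with $q$ in place of $L$. For each $\nu$, take the $3(2q+1)$ windows associated with
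\[
b_j+\zeta^sb_j(\cdot-\xi),\qquad 1\le j\le 2q+1,\quad s=0,1,2,
\]
and the cells $R_\nu+m\mu$, $0\le m<q$.

Fix $\nu$ such that $f$ is nondegenerate on $R_\nu$. Let $\Phi$ and $\Psi$ be the periodizations of $f$ and $g$ with respect to these $q$ cells. They are corresponding $q\times q$ submatrices of $F$ and $G$. For $x\in R_\nu$, the rows of $\Phi(x)$ are $f(x+m\mu)$. Since $R_\nu$ is full, $\Phi$ is invertible a.e.

For row vectors $\alpha,\beta$ we have $3\alpha\beta^*=\sum_{s=0}^2\zeta^s|\alpha+\zeta^s\beta|^2$. Moreover, the $n$-th Fourier coefficient of $b_j(\cdot-\xi)\Phi$ is $e^{-2\pi in\cdot\xi}\,\widehat{b_j\Phi_\xi}(n)$, where $\Phi_\xi=\Phi(\cdot+\xi)$. Hence the measurements determine $\widehat{b_j\Phi}(n)\,\widehat{b_j\Phi_\xi}(n)^*$ for all $j,n$. Lemma~\ref{lem:inv} yields
\begin{equation}\label{eq:shift}
\Phi(x)\Phi(x+\xi)^*=\Psi(x)\Psi(x+\xi)^*,\quad\text{a.e.}
\end{equation}

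(iii) By (\ref{eq:gram}), $\Phi\Phi^*=\Psi\Psi^*$. So $U:=\Phi^{-1}\Psi$ is a periodic function with unitary values. By (\ref{eq:shift}), $U(x+\xi)=U(x)$ a.e. Since $n\cdot\xi\notin\Z$ for $n\ne0$, we have $\hat U(n)=0$ for $n\ne0$. That is, $U$ is constant. Using (\ref{eq:gram}) again, we obtain $F\Phi^*=G\Psi^*=GU^*\Phi^*$. Hence $G=FU$, which means that $g=fU$ a.e. on $\Omega$.

(iv) Let $\chi(x)$ be the minimum of $1$ and the distance from $x$ to $\bigcup_l\partial D_l$. It is positive a.e. For each window $\phi$ above, $\chi\phi$ is continuous and $\V_{\chi\phi}f(0,n)=\V_\phi(\chi f)(0,n)$. Applying (i)--(iii) to $\chi f$ and $\chi g$ shows that the windows $\chi\phi$ have the required property.
\end{proof}

\begin{remark}
The identity (\ref{eq:gram}) needs no hypothesis on the zeros of $f$. It already leads to a redundancy which is impossible in finite dimensions.
\end{remark}

Indeed, let $d=q=1$ and $D_l=[l-1,l)$. By (\ref{eq:gram}), the $2L+1$ windows of step (i) distinguish all functions in $L^2[0,L]$ which equal $1$ on $[0,1)$. This amounts to $(2L+1)/(L-1)$ magnitudes per unknown Fourier coefficient. For $L\ge5$ the ratio is less than $3$, which is the least possible ratio for the corresponding problem in $\CC^n$ \cite{GSWX}.

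\section{Phase retrieval from lattice samples}

We now join the local solutions, first for nondegenerate signals and then for nonseparable ones. After that we show that redundancy below $2$ never suffices.

\subsection{Nondegenerate signals}

\begin{theorem}\label{thm:suff}
Let $\Lambda$ be a product lattice and $q\ge1$. There exist $r=2\lfloor\vol\Lambda\rfloor+10q+4$ continuous compactly supported windows with the following property. If $f,g\in L^2_{loc}(\R^d;\CC^q)$ have the same measurements (\ref{eq:data}) and $f$ is nondegenerate, then $f\sim g$.
\end{theorem}

\begin{proof}
Let $M=\lfloor v\rfloor+1$ and take the cells $D_1,\dots,D_M$ from Lemma~\ref{lem:cover}. After adding the set $Q\setminus(D_1+\Z^d)$ to $D_1$, we may assume that $D_1$ is full. In particular, it has interior points.

Let $\gamma_1,\dots,\gamma_d$ be a basis of $\Gamma$. Choose interior points $z_1,\dots,z_d$ of $D_1$ such that the points $z_i+\gamma_i$ are distinct modulo $\Z^d$. If $B_i\subset D_1$ are sufficiently small balls centered at $z_i$, then $D'=\bigcup_i(B_i+\gamma_i)$ is a cell. Apply Theorem~\ref{thm:local} with $N=1$, $R_1=D_1$ and the cells
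\[
D_2,\dots,D_M,\qquad D_1+m\mu,\quad D'+m\mu\qquad(0\le m<q).
\]
Here $L=\lfloor v\rfloor+2q$, so we get $2\lfloor v\rfloor+10q+4$ windows. Let $\Omega$ be the union of these cells.

We have $|\V_\phi f(t,n)|=|\V_\phi(T_{-t}f)(0,n)|$, and every translate of $f$ is nondegenerate. Hence for each $t\in\Gamma$ there is a unitary matrix $U_t$ such that
\[
g=fU_t,\quad\text{a.e. on }\Omega+t .
\]
The sets $t+\gamma_i+B_i+m\mu$, $0\le m<q$, lie in both $\Omega+t$ and $\Omega+t+\gamma_i$. Thus for almost all $x\in t+\gamma_i+B_i$,
\[
f(x+m\mu)(U_t-U_{t+\gamma_i})=0,\qquad 0\le m<q .
\]
Since $f$ is nondegenerate, $U_t=U_{t+\gamma_i}$. Therefore $U_t$ does not depend on $t$. As $\Omega+\Gamma=\R^d$, we conclude that $f\sim g$.
\end{proof}

\subsection{Nonseparable signals}\label{sec:nonsep}
Here $q=1$. Since we do not know where the signal is nonzero, we use several cells $R_\nu$. Their number stays fixed while the lattice becomes sparse.

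\begin{proof}[Proof of Theorem~\ref{thm:nonsep}]
Choose $a>0$ with $2(1+\ell/a)^d<2+\varepsilon$, and let $\Omega_0=[0,a+\ell]^d$. Let $z_1,\dots,z_N$ be the points of $(\delta/2)\Z^d\cap\Omega_0$. For $b\ge2/\delta$, every cube of side $\delta$ in $\Omega_0$ contains one of the cubes $R_\nu=z_\nu+[0,1/b)^d$.

Up to a null set, $\Omega_0$ is covered by $\lceil b(a+\ell)\rceil^d$ half-open cubes of side $1/b$. Add $R_1,\dots,R_N$ to this list. The dilation $x\mapsto bx$ turns all these cubes into full cells, and it turns the frequency lattice $b\Z^d$ into $\Z^d$. So Theorem~\ref{thm:local} provides
\[
r=2\lceil b(a+\ell)\rceil^d+11N+1
\]
windows. Since $N$ does not depend on $b$, we have $r/(ab)^d\to2(1+\ell/a)^d$ as $b\to\infty$. Fix $b$ such that $r<(2+\varepsilon)(ab)^d$.

Suppose that $f$ is $(\ell,\delta)$-nonseparable and that $g$ has the same measurements on $a\Z^d\times b\Z^d$. For every $t\in a\Z^d$, the function $T_{-t}f$ is nonzero a.e. on some $R_\nu$. Hence $g=c_tf$ a.e. on $\Omega_0+t$ for some $c_t\in\mathbb T$. If $t$ and $t'$ are neighbours in $a\Z^d$, then $(\Omega_0+t)\cap(\Omega_0+t')$ contains a cube of side $\ell$, in which $f$ is nonzero on a set of positive measure. Thus $c_t=c_{t'}$, and $f\sim g$.
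\end{proof}

\subsection{Redundancy less than two}

\begin{theorem}\label{thm:nec}
Let $\Lambda$ be a product lattice, $q\ge1$, and $\phi_1,\dots,\phi_r\in L^2(\R^d)$ with $r<2\vol\Lambda$. Then there exist nondegenerate $f,g\in L^2(\R^d;\CC^q)$ with the same measurements (\ref{eq:data}) such that $f\not\sim g$.
\end{theorem}

\begin{proof}
Let $\HH=L^2(\R^d)$, $\mathcal I=\{1,\dots,r\}\times\Lambda$ and $\pi(t,n)=M_nT_t$. For $u\in\HH$, define the sequence $Cu$ on $\mathcal I$ by
\[
(Cu)_{(j,\lambda)}=\langle u,\pi(\lambda)\phi_j\rangle=\V_{\phi_j}u(\lambda).
\]
We write $\delta_i$ for the standard basis of $\ell^2(\mathcal I)$ and $P_X$ for the orthogonal projection onto a closed subspace $X$.

Suppose first that $Cu=0$ for some $u\ne0$. The signal
\[
f(x)=e^{-|x|^2}\big(1,\mu\cdot x,\dots,(\mu\cdot x)^{q-1}\big)
\]
is nondegenerate, and $g=f+(su,0,\dots,0)$ has the same measurements for every $s\in\R$. The determinant of the vectors $g(x+m\mu)$, $0\le m<q$, is affine in $s$ and nonzero at $s=0$. So its zero sets for different $s$ are disjoint, and $g$ is nondegenerate for all but countably many $s$. For large $s$ we have $\|g\|_2>\|f\|_2$, whence $f\not\sim g$.

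From now on we assume that $C$ is injective. The proof has five steps.

(i) \emph{A random linear system.}
Split a fundamental parallelepiped of $\Gamma$ into finitely many cells. The images of their indicator functions under $\pi(\lambda)$, $\lambda\in\Lambda$, form a Parseval frame of $\HH$. By Bessel's inequality, $C$ maps each element of this frame into $\ell^2(\mathcal I)$. Hence $C$, on the domain $\{u:Cu\in\ell^2(\mathcal I)\}$, is a closed and densely defined operator. Moreover, $C\pi(\lambda)=\rho(\lambda)C$, where the unitary operator $\rho(\lambda)$ shifts a sequence by $\lambda$ and multiplies its entries by unimodular numbers.

It follows that $B=(I+C^*C)^{-1/2}$ commutes with all $\pi(\lambda)$. This operator is bounded and injective with dense range, and $CB$ is bounded and injective.

Let $\pi(\lambda)$ act on both components of $\HH^2=\HH\oplus\HH$. Placing the above indicator functions in either component, we get finitely many $y_s\in\HH^2$ such that $\{\pi(\lambda)y_s\}_{s,\lambda}$ is a Parseval frame of $\HH^2$ and
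\[
\sum_s\|y_s\|^2=2v .
\]

Given $J\subset\{1,\dots,r\}$, we call the indices in $J\times\Lambda$ \emph{free}. Let $\theta=(\theta_i)_{i\in\mathcal I}$ be a random sequence whose free entries are independent and uniformly distributed on $\mathbb T$ and whose other entries equal $1$. Define $A_\theta:\HH^2\to\ell^2(\mathcal I)$ and its kernel by
\[
\big(A_\theta(u,u')\big)_i=\theta_i(CBu)_i-(CBu')_i,\qquad Z_\theta=\ker A_\theta .
\]
If $(u,u')\in Z_\theta$, then $Bu$ and $Bu'$ have the same measurements. The shifts $(\tau_\lambda\theta)_{(j,\lambda')}=\theta_{(j,\lambda'-\lambda)}$ preserve the distribution of $\theta$, and
\begin{equation}\label{eq:cov}
\rho(\lambda)A_\theta=A_{\tau_\lambda\theta}\,\pi(\lambda),\qquad Z_{\tau_\lambda\theta}=\pi(\lambda)Z_\theta .
\end{equation}
The operators $A_\theta$ and $A_\theta^*$ are strongly continuous in $\theta$ for the product topology. All projections and partial isometries below arise from such operators by the Borel functional calculus or by the Gram--Schmidt process. So they are measurable in $\theta$.

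(ii) \emph{A dimension count.}
Let $H\subset\HH^2$ be a fixed closed subspace which is invariant under all $\pi(\lambda)$ and contains $Z_\theta$ almost surely. We claim that
\begin{equation}\label{eq:dim}
\sum_s\|P_Hy_s\|^2-\mathbb E\sum_s\|P_{Z_\theta}y_s\|^2
=\mathbb E\sum_{j=1}^r\big\|P_{\overline{A_\theta H}}\,\delta_{(j,0)}\big\|^2 .
\end{equation}
Let $W_\theta$ be the partial isometry in the polar decomposition of $A_\theta P_H$. Almost surely, its initial space is $H\ominus Z_\theta$ and its final space is $\overline{A_\theta H}$. By (\ref{eq:cov}), $\rho(\lambda)^*W_\theta=W_{\tau_{-\lambda}\theta}\,\pi(\lambda)^*$. Therefore,
\begin{align*}
\mathbb E\sum_s\|W_\theta y_s\|^2
&=\sum_{s,j,\lambda}\mathbb E\,|\langle W_\theta y_s,\rho(\lambda)\delta_{(j,0)}\rangle|^2\\
&=\sum_{s,j,\lambda}\mathbb E\,|\langle\pi(\lambda)^*y_s,W_\theta^*\delta_{(j,0)}\rangle|^2
=\mathbb E\sum_j\|W_\theta^*\delta_{(j,0)}\|^2 .
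\end{align*}
In the last step we used that $\pi(\lambda)^*$ is a unimodular multiple of $\pi(-\lambda)$. This proves (\ref{eq:dim}).

Taking $H=\HH^2$, we get $\mathbb E\sum_s\|P_{Z_\theta}y_s\|^2\ge2v-r>0$. Hence $Z_\theta\ne\{0\}$ with positive probability.

(iii) \emph{The choice of $J$.}
Call an index $i$ \emph{active} at $\theta$ if $(CBu)_i\ne0$ for some $(u,u')\in Z_\theta$. By (\ref{eq:cov}), the probability that $(j,\lambda)$ is active does not depend on $\lambda$. We show that for a suitable nonempty $J$, all free indices are active almost surely.

Since $CB$ is injective, some index is active whenever $Z_\theta\ne\{0\}$. So for $J=\{1,\dots,r\}$, some free index is active with positive probability. Fix a minimal set $J$ with this property. Suppose that for some $j\in J$, almost surely no index $(j,\lambda)$ is active. Then both $CBu$ and $CBu'$ vanish at these indices for $(u,u')\in Z_\theta$. Hence replacing the entries $\theta_{(j,\lambda)}$ by $1$ can only enlarge $Z_\theta$. It follows that $J\setminus\{j\}$ has the same property, which contradicts the minimality. Thus every free index is active with positive probability.

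It remains to prove a zero--one law. Let $\alpha$ be a bounded linear functional on $\HH^2$, and let $\mathcal E$ be the event that $\alpha$ vanishes on $Z_\theta$. Fix a free index $i$ and all entries of $\theta$ other than $\theta_i$. The space
\[
Z'=\{y\in\HH^2:\ (A_\theta y)_{i'}=0\text{ for all }i'\ne i\}
\]
does not depend on $\theta_i$. On $Z'$, put $\beta(u,u')=(CBu)_i$ and $\beta'(u,u')=(CBu')_i$. Then $Z_\theta$ is the kernel of $\theta_i\beta-\beta'$. So $\mathcal E$ occurs if and only if $\alpha|_{Z'}$ is a multiple of $\theta_i\beta-\beta'$.

Suppose that this happens for two values of $\theta_i$. Then either $\alpha|_{Z'}=0$, or $\beta$ and $\beta'$ are multiples of $\alpha|_{Z'}$ which are not both zero. In both cases $\mathcal E$ occurs for all values of $\theta_i$ with at most one exception. Hence the indicator of $\mathcal E$ is almost surely unchanged by averaging over any one entry of $\theta$, and therefore over any finite set of entries. So $\mathcal E$ agrees with a tail event up to a null set, and by Kolmogorov's law its probability is $0$ or $1$. Consequently, every free index is active almost surely.

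(iv) \emph{The solutions and their modulations span $\HH$.}
Let
\begin{align*}
X_\theta&=\overline{\operatorname{span}}\{M_nBu:\ n\in\Z^d,\ (u,u')\in Z_\theta\},\\
X'_\theta&=\overline{\operatorname{span}}\{M_nBu':\ n\in\Z^d,\ (u,u')\in Z_\theta\}.
\end{align*}
We show that $X_\theta=X_\theta'=\HH$ almost surely.

By (\ref{eq:cov}), $X_{\tau_\lambda\theta}=\pi(\lambda)X_\theta$. For $\lambda=(0,n)$ with $n\neq0$, the right side equals $X_\theta$, and $\tau_\lambda$ is a Bernoulli shift, hence ergodic. So the matrix entries of $P_{X_\theta}$ are almost surely constant. That is, $X_\theta$ almost surely equals a fixed subspace $X$, which is then invariant under all $\pi(\lambda)$. The space
\[
H=\{(u,u')\in\HH^2:\ Bu\in X\}
\]
satisfies the hypotheses of step (ii).

Fix a free index $i$, and let $Z',\beta,\beta'$ be as in step (iii). Almost surely, $i$ is active and $Z_\theta\subset Z'\cap H$, so $\beta$ does not vanish on $Z'\cap H$. This space does not depend on $\theta_i$. Hence $\theta_i\beta-\beta'$ vanishes on it for at most one value of $\theta_i$. It follows that almost surely,
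\begin{equation}\label{eq:delta}
\delta_i\in A_\theta H\quad\text{for every free index } i .
\end{equation}
For any $(u,u')\in\HH^2$, write
\[
A_\theta(u,u')=A_\theta(0,u'-u)+A_\theta(u,u).
\]
The first term lies in $A_\theta H$. The second one is supported on the free indices, so it lies in $\overline{A_\theta H}$ by (\ref{eq:delta}). Hence $\overline{A_\theta H}=\overline{A_\theta\HH^2}$ almost surely. Comparing (\ref{eq:dim}) for $H$ and for $\HH^2$, we obtain $\sum_s\|P_Hy_s\|^2=\sum_s\|y_s\|^2$. Thus all $y_s$ belong to $H$, and $H=\HH^2$ by invariance. Since $B$ has dense range, $X=\HH$.

The proof for $X'_\theta$ is the same, with the decomposition $(u,u')=(u-u',0)+(u',u')$.

(v) \emph{The counterexample.}
Fix $\theta$ such that $X_\theta=X'_\theta=\HH$, all free indices are active, and the free entries of $\theta$ are pairwise distinct. Let $\{(u_k,u_k')\}_{k\ge1}$ be dense in the unit ball of $Z_\theta$. Consider the column vectors
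\[
w_k(x)=\big((Bu_k)(x+m\mu)\big)_{0\le m<q}\in\CC^q .
\]
For almost all $x$, the series $\sum_k2^{-k}|w_k(x)|^2$ converges. We claim that the vectors $w_k(x)$ span $\CC^q$ for almost all $x$. Otherwise, the matrix $\sum_k2^{-k}w_k(x)w_k(x)^*$ is singular on a set $Y$ of positive measure, which we may take inside a translate of $Q$. Choose a measurable unit vector $z(x)=(z_m(x))_{0\le m<q}$ in its kernel, so that $z(x)^*w_k(x)=0$ for all $k$. Define $h(x+m\mu)=z_m(x)$ for $x\in Y$, $0\le m<q$, and $h=0$ elsewhere. Then $h\ne0$ and
\[
\langle M_nBu_k,h\rangle=\int_Ye^{2\pi in\cdot x}z(x)^*w_k(x)\,\rmd x=0
\]
for all $n,k$. This contradicts $X_\theta=\HH$.

Now take independent random variables $s_{l,k}$, uniformly distributed on $[0,1]$, and set
\[
f_l=\sum_{k\ge1}2^{-k}s_{l,k}Bu_k,\qquad g_l=\sum_{k\ge1}2^{-k}s_{l,k}Bu_k',\qquad 1\le l\le q .
\]
Let $f=(f_1,\dots,f_q)$ and $g=(g_1,\dots,g_q)$. Applying $C$ to each component, we have
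\begin{equation}\label{eq:eig}
(Cg)_i=\theta_i(Cf)_i,\qquad i\in\mathcal I .
\end{equation}
So $f$ and $g$ have the same measurements.

For almost all $x$, the columns of the matrix $(f_l(x+m\mu))_{m,l}$ are the independent random vectors $\sum_k2^{-k}s_{l,k}w_k(x)$. Since the $w_k(x)$ span $\CC^q$, each column lies in any given proper subspace with probability zero. Hence the matrix is almost surely invertible. By Fubini's theorem, $f$ is almost surely nondegenerate. The same holds for $g$, because $X'_\theta=\HH$. Since every free index $i$ is active, we also have $(Cf_1)_i\ne0$ for all free $i$ almost surely.

Fix an outcome with all these properties. If $g=fU$ for a constant matrix $U$, then by (\ref{eq:eig}) every free entry $\theta_i$ is an eigenvalue of $U$. This is impossible, since there are infinitely many such entries and they are distinct. Hence $f\not\sim g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
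For $q=1$, the nondegenerate signals are exactly the nonvanishing ones. Part (1) is then Theorem~\ref{thm:suff}, and part (2) is Theorem~\ref{thm:nec}.
\end{proof}

\end{document}
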